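# A necessary and sufficient condition for uniform convergence of high-dimensional principal component scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Score plots from principal component analysis (PCA) are routinely trusted in dimensions where the sample eigenvectors are inconsistent. Hellton and Thoresen justified this for a fixed sample size, mixing scores and spiked eigenvalues proportional to the dimension. We determine exactly when their limit holds for all observations simultaneously. The sample size may be fixed or grow at any rate. The non-spiked part of the data may have dependent coordinates and needs only two moments. When this part is independent of the spiked scores, and under stated regularity conditions, the sample score plot is asymptotically a linear image of the population plot if and only if two explicit statistics vanish. The criterion gives sharp signal thresholds for normal, heavy-tailed and multivariate $t$ noise. A second theorem assumes no independence between scores, contains the original result, and extends it with a rate to every sample size.

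**Keywords:** Consistency, Heavy tails, High-dimensional data, Principal component scores, Uniform convergence, Visualization.

## 1 Introduction

A plot of the leading principal component (PC) scores is usually the first picture drawn of a data set with $p$ variables and $n$ observations. Clusters and outliers are read directly from it. This practice needs justification, since the sample eigenvectors can be far from their population counterparts when $p$ is large (Paul, 2007; Johnstone and Lu, 2009).

Hellton and Thoresen (2014, 2017) gave one for pervasive signals. If $n$ is fixed, the spiked eigenvalues are proportional to $p$, and the scores are mixing with four moments, then the sample scores converge to a scaled and rotated copy of the population scores.

This leaves open how strong the signal has to be, and whether every point stays in place as $n$ grows. The second question matters because one displaced point is enough to produce a false outlier. Later work gives sufficient conditions, the sharpest of them for sub-Gaussian noise. We give a condition that is both necessary and sufficient, without requiring light tails or independent coordinates in the noise.

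Section 2 fixes notation and reviews earlier results. Section 3 introduces the two statistics in the criterion, and Section 4 contains the theorems and their proofs. Section 5 converts the criterion into signal thresholds.

## 2 Principal component analysis

### 2.1 Methods and notation

Let the columns $x_1,\dots,x_n$ of $X$ be independent and identically distributed (iid) with mean zero. Their covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and eigenvectors $v_k$, and the standardized population scores are $z_{ik}=v_k^Tx_i/\sqrt{\lambda_k}$. The number $m$ of spikes is fixed. Limits are taken as $p\to\infty$, with $n=n(p)>m$ either constant or tending to infinity.

Write $z_i=(z_{i1},\dots,z_{im})^T$, and let $Z$ be the $n\times m$ matrix with rows $z_i^T$. The *residuals* are
$$e_i=x_i-\sum_{k\le m}\sqrt{\lambda_k}\,z_{ik}v_k .$$
Their covariance matrix $\Psi$ carries the eigenvalues $\lambda_{m+1},\dots,\lambda_p$. Put $\lambda=\lambda_1$, $\sigma_j^2=\lambda_j/\lambda$ and $L=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$. Then
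$$K:=\frac{X^TX}{n\lambda}=\frac{ZLZ^T}{n}+G,\qquad G_{il}=\frac{e_i^Te_l}{n\lambda}.$$
The standardized sample scores $\hat z_{ij}$ form an $n\times m$ matrix $\hat Z$. Its columns are the $m$ leading orthogonal eigenvectors of $K$, scaled to length $\sqrt n$.

Let $W=L^{1/2}Z^TZL^{1/2}$ have eigenvalues $\phi_1\ge\dots\ge\phi_m$ and eigenvectors $v_j(W)$, and define
$$\zeta_{ij}=\sqrt{\frac n{\phi_j}}\sum_{k=1}^m\sigma_kz_{ik}v_{jk}(W).\tag{1}$$
Thus $\zeta=ZA_0$, where $A_0$ has columns $(n/\phi_j)^{1/2}L^{1/2}v_j(W)$. The columns of $\zeta$ have length $\sqrt n$ and are eigenvectors of $ZLZ^T/n$ with eigenvalues $\phi_j/n$. We call $W$ *regular* if $n/\phi_m$ and all $n/(\phi_j-\phi_{j+1})$ are $O_P(1)$.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a matrix or vector $Y$ with rows $Y_1,\dots,Y_n$, set
$$\|Y\|_{2,\infty}=\max_i|Y_i|,\qquad \|Y\|_w=\max_i\frac{|Y_i|}{w_i},\qquad w_i=1+|z_i|.$$
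The matrix $M^\circ$ is $M$ with its diagonal set to zero, and $J_I$ is the coordinate projection onto $I\subset\{1,\dots,n\}$. Positive constants $c,C$ do not depend on $p$.

### 2.2 Brief summary of earlier results

Theorem 1 of Hellton and Thoresen (2014) states that, up to sign, $\hat z_{ij}/z_{ij}$ converges to $\zeta_{ij}/z_{ij}=R_j+\varepsilon_{ij}$. Here $R_j=(n/\phi_j)^{1/2}\sigma_jv_{jj}(W)$ is common to all observations. The theorem builds on Jung et al. (2012). It assumes constant $n$, $\lambda\asymp p$, $\rho$-mixing scores with bounded fourth moments, and non-spiked eigenvalues for which $\operatorname{tr}\Psi=O(p)$ and $\operatorname{tr}\Psi^2=o(p^2)$.

Shen et al. (2012) had treated $\lambda/p\to\infty$. Jung et al. (2018, Theorem 4) obtained a remainder $O_P(p^{-1/4})$ for constant $n$ and independent scores. For growing $n$, Lee et al. (2010) found the limiting correlation between sample and population scores, which measures average accuracy.

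The closest uniform result is that of Abbe et al. (2022). For sub-Gaussian noise and $n\to\infty$, they linearize the eigenvectors of the Gram matrix with its diagonal deleted. Our statistic $\Delta_2$ below corresponds to their linear term, and the scale $(\operatorname{tr}\Psi^2\log n/n)^{1/2}$ appears in their sufficient conditions. Fan et al. (2024) give row-wise expansions for ordinary PCA. Their noise is a linear image of independent sub-Gaussian variables, and their signal-to-noise eigenvalue ratio is at least of order $\max(1,p/n)\log(n+p)$. Both papers allow noise along the signal directions, so their models and ours are not nested.

Vianna (2026) gives an exact tail condition for a different problem, the worst-case error in estimating a rank-one direction. We know of no earlier necessary and sufficient condition for uniform convergence of scores under general noise.

## 3 Data structure and eigenvalues

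We first say what it means for a score plot to be correct.

**Definition 1** (Faithfulness). The score plot is *faithful* if there are random $m\times m$ matrices $A$ such that $\|\hat Z-ZA\|_w\to0$ in probability.

Any linear distortion is allowed, but no point may be misplaced. The weights $w_i$ make the error relative for distant points, as in a statement about ratios.

Faithfulness will be decided by
$$\Delta_1=\frac{\max_i|e_i|^2-\min_i|e_i|^2}{n\lambda},\qquad 
\Delta_2=\frac1{n\lambda}\max_i\Big|\sum_{l\ne i}(e_i^Te_l)\,z_l\Big|.$$
The first statistic measures how unequal the residual lengths are. The second measures how much of the other observations' scores reaches one observation through chance alignment of the residuals. Neither involves a sample eigenvector.

We call the residuals *non-degenerate* if
$$E|v^Te_1|\ge c\,(v^T\Psi v)^{1/2}\quad\text{for all }v.\tag{2}$$
This is a form of the small-ball condition of Mendelson (2015). It prevents the variance from being carried by rare events and requires no moment above the second.

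**Result 1.** *Property (2) holds in each of the following cases.*

1. *$e_1=T\xi$ for any matrix $T$, where the $\xi_k$ are independent and standardized, with $E|\xi_k|\ge c$.*
2. *$e_1=\omega e'$, where $e'$ satisfies (2) and $\omega$ is an independent scalar with $E\omega^2=1$ and $E|\omega|\ge c$.*
3. *$E|v^Te_1|^{2+\delta}\le C(v^T\Psi v)^{1+\delta/2}$ for all $v$ and some $\delta>0$.*

The first case follows from symmetrization and the inequalities of Jensen and Khintchine. The second follows from independence, and the third from Hölder's inequality.

The second case describes, for instance, expression arrays whose noise level varies between samples. All coordinates then share the factor $\omega$, and mixing generally fails.

## 4 Asymptotic results

The first condition concerns the spiked scores.

**Condition 1.** The vector $z_i$ is independent of $e_i$. For some constant $\kappa$,
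$$\Pr\{|f(Z)-Ef(Z)|>t\}\le2e^{-t^2/\kappa},\qquad t>0,$$
for every convex $f$ that is 1-Lipschitz in the Frobenius norm. If $n$ is constant, $z_i$ also has a density bounded by $\kappa$.

The inequality is the convex concentration property (see Adamczak, 2015). It holds when $z_i$ is normal, uniformly bounded, or an independent sum of two such vectors. Normal mixtures with bounded centres and a common covariance are therefore included.

The second condition concerns the residuals, and is void for constant $n$.

**Condition 2.** If $n\to\infty$, then $\lambda_{m+1}=o(\lambda)$, and either (2) holds or $\max_ie_i^T\Psi e_i=o_P(n\lambda^2)$.

Finally, the spikes share a scale, whose growth is not prescribed.

**Assumption 1** (Common scale). The numbers $1=\sigma_1\ge\dots\ge\sigma_m>0$ do not depend on $p$.

**Theorem 1.** *Under Conditions 1 and 2 and Assumption 1 with $\sigma_1>\dots>\sigma_m$, the following are equivalent.*

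*(a) The score plot is faithful.*

*(b) $\Delta_1\to0$ and $\Delta_2\to0$ in probability.*

*(c) With suitable signs of the $v_j(W)$,*
$$\max_{i\le n,\ j\le m}\frac{|\hat z_{ij}-\zeta_{ij}|}{1+|z_i|}\to0\quad\text{in probability.}$$

**Remark 1.** By (c), $\hat z_{ij}/z_{ij}=R_j+\varepsilon_{ij}+o_P(1)$ simultaneously for all $i$ with $|z_{ij}|\ge cw_i$. If (b) fails, no other scaling, rotation or linear map repairs the plot.

Without Conditions 1 and 2 we have a sufficient condition, with a stronger conclusion.

**Theorem 2.** *Suppose that Assumption 1 holds, $W$ is regular, $\sup_{p,k}Ez_{1k}^4<\infty$, and*
$$\theta^2:=\lambda^{-2}\big\{\operatorname{tr}\Psi^2+n^{-1/2}\operatorname{var}(|e_1|^2)\big\}\to0 .$$
*Then, with suitable signs, $\sum_{i\le n}\sum_{j\le m}(\hat z_{ij}-\zeta_{ij})^2=O_P(\theta^2)$.*

**Remark 2.** Theorem 2 contains the theorem of Hellton and Thoresen, whose limit (1) presupposes simple positive eigenvalues of $W$. Indeed, with mixing coefficients $\rho(\cdot)$, splitting the covariances at lag $h$ gives
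$$\operatorname{var}(|e_1|^2)\le C\{(2h+1)\operatorname{tr}\Psi^2+\rho(h)(\operatorname{tr}\Psi)^2\}.$$
Their hypotheses thus imply $\theta\to0$ for every sequence $n(p)$. If $n\to\infty$, mixing can be dropped, since $\operatorname{var}(|e_1|^2)\le C(\operatorname{tr}\Psi)^2$. For independent scores with $\lambda\asymp p$ and $\operatorname{tr}\Psi^2=O(p)$, the rate is $\theta=O(p^{-1/2})$.

### Proof of Theorem 1

The proof uses six lemmas. Lemmas 1 and 2 control rows of random matrices, and Lemmas 3 and 4 pass from rows to the operator norm. Lemma 5 expands the sample scores. Lemma 6 locates the top sample eigenvalue, which is needed for necessity.

Let $r$ be a vector of independent random signs, $\gamma$ a standard normal vector, and $Y$ either $Z$ or one of its columns. For an $n\times n$ matrix $M$, define the seminorms
$$b(M)=E\|Mr\|_{2,\infty},\qquad g(M)=E\|M\gamma\|_{2,\infty},$$
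$$\beta_Y(M)=E\|MY\|_{2,\infty},\qquad \mu_Y(M)=E\|MY\|_w .$$
Write $\beta=\beta_Z$ and $\mu=\mu_Z$. A random $M$ will always be independent of $Z$, and these expectations are then conditional on $M$. For diagonal $D$,
$$\|M\|_{2,\infty}\le\sqrt2\,b(M)\le C\beta_Y(M)\le C'g(M)\le C''\sqrt{\log n}\,\|M\|_{2,\infty},\tag{3}$$
$$\max_i|M_{ii}|\le b(M),\qquad g(MN)\le g(M)\|N\|,\qquad\beta(MD)\le2\beta(M)\|D\|.\tag{4}$$
The steps in (3) are Khintchine's inequality, symmetrization with $E|z_{ij}|\ge c$, Talagrand's comparison of sub-Gaussian with Gaussian suprema (Vershynin, 2018, Section 8.6), and the Gaussian maximal inequality. The bounds in (4) follow from Jensen's inequality.

We also use the theorem of Bednorz and Latała (2014). It states that every bounded $T\subset\mathbb R^n$ lies in a sum $T_1+T_2$, where $\sup_{T_1}\|t\|_1$ and $E\sup_{T_2}t^T\gamma$ are at most a universal multiple of $E\sup_Tt^Tr$. Apply it to the set consisting of zero and the rows of $\pm M$, and translate so that $0\in T_2$. This gives
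$$M=B+S,\qquad \max_i\sum_l|B_{il}|\le Cb(M),\qquad g(S)\le Cb(M).\tag{5}$$

**Lemma 1.** *We have $\beta(MN)\le Cb(M)\{\|N\|+\beta(N)\}$ and $b(MN)\le Cb(M)\{\|N\|+b(N)\}$.*

*Proof.* By (3)–(5), $\beta(BN)\le Cb(M)\beta(N)$ and $\beta(SN)\le Cg(SN)\le Cb(M)\|N\|$. The same argument applies to $b$. ∎

**Lemma 2.** *We have*
$$cb(M)\le\mu_Y(M)\asymp\max_i|M_{ii}|+\beta_Y(M^\circ).$$
*If $M$ is independent of $Z$ and $\|MY\|_w=o_P(1)\{1+\mu_Y(M)\}$, then $\mu_Y(M)=o_P(1)$.*

*Proof.* The upper bound on $\mu_Y$ follows from
$$\|MY\|_w\le\max_i|M_{ii}|+\|M^\circ Y\|_{2,\infty}.\tag{6}$$
Jensen's inequality given $z_i$ yields $\mu_Y(M)\ge|M_{ii}|E(|Y_i|/w_i)\ge c|M_{ii}|$.

Fix a set $I$, keep only the rows in $I$, and condition on $(z_i)_{i\in I}$. Then $MJ_IY$ and the weights are fixed, while $MJ_{I^c}Y$ is centred. For any seminorm, fixed $U$ and centred $V$, we have $E\|V\|\le2E\|U+V\|$. Applying this, and then Jensen's inequality to the weights, gives
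$$E(1/w_1)\,\beta_Y(J_IMJ_{I^c})\le2\mu_Y(M).$$
The average of $J_IMJ_{I^c}$ over all $I$ is $M^\circ/4$, so $\beta_Y(M^\circ)\le C\mu_Y(M)$. The bound on $b(M)$ now follows from (3).

The last term in (6) is convex in $Z$, with Lipschitz constant at most $\|M^\circ\|_{2,\infty}\le C\beta_Y(M^\circ)$. Condition 1 therefore gives $E\|MY\|_w^2\le C\mu_Y(M)^2$. By the Paley–Zygmund inequality, $\|MY\|_w\ge\mu_Y(M)/2$ with conditional probability at least $c$. Hence, for each $\epsilon>0$,
$$c\Pr\{\mu_Y(M)>\epsilon\}\le\Pr\Big\{\frac{\|MY\|_w}{1+\mu_Y(M)}\ge\frac{\epsilon}{2(1+\epsilon)}\Big\}\to0.\qquad∎$$

The next lemma rests on a dimension-free form of the inequality of Rudelson (1999). Such a form is due to van Handel (2018, Theorem 7.1). We prove the version needed here by the trace method of Ahlswede and Winter (2002).

**Lemma 3.** *Fix $\delta>0$. Let $Q$ be an orthogonal projection with $g(Q)\le\eta$, and let the $\xi_i$ be independent and centred with $|\xi_i|\le1$. Then $\Pr\{\|Q\operatorname{diag}(\xi)Q\|>\delta\}\to0$ as $\eta\to0$, uniformly in $n$ and $Q$.*

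*Proof.* Order the non-zero columns $q_k$ of $Q$ by decreasing length, and note that $\sum q_kq_k^T=Q$. Let $V_k=\operatorname{span}(q_1,\dots,q_k)$ and $a_k=\delta/|q_k|^2$. Put $T_0=0$ and
$$S_k=\sum_{i\le k}(\xi_i-\delta/2)q_iq_i^T-(\delta/2)I,\qquad T_k=\operatorname{tr}_{V_k}e^{a_kS_k}.$$
Hoeffding's lemma gives $Ee^{\delta(\xi_k-\delta/2)}\le1$. By the Golden–Thompson inequality,
$$E(T_k\mid\xi_1,\dots,\xi_{k-1})\le\operatorname{tr}_{V_k}e^{a_kS_{k-1}}.$$
If $S_{k-1}\preceq0$, the right side is at most $T_{k-1}+e^{-a_k\delta/2}$, because $a_k\ge a_{k-1}$ and $V_k$ has at most one new dimension.

Stop at the first $k$ with $S_k\not\preceq0$. There $T_k>1$, so stopping has probability at most $\sum_ke^{-a_k\delta/2}$. If we never stop, then $\sum\xi_kq_kq_k^T\preceq\delta I$. Treating $-\xi$ in the same way gives
$$\Pr\{\|Q\operatorname{diag}(\xi)Q\|>\delta\}\le2\sum_ke^{-\delta^2/(2|q_k|^2)}=\delta^2\int_0^\infty N(u)e^{-\delta^2u/2}\,du,$$
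where $N(u)=\#\{k:|q_k|^2\ge1/u\}$.

For a unit vector $v$ we have $\sum_k(q_k^Tv)^2\le1$. Thus at most $4u$ columns lie within distance $u^{-1/2}/2$ of any column counted by $N(u)$. At least $N(u)/(4u)$ columns are therefore separated by this distance, and Sudakov's inequality gives $N(u)\le4ue^{C\eta^2u}$. Also $N(u)=0$ for $u<c/\eta^2$, by (3). The integral tends to zero with $\eta$. ∎

Bounds for off-diagonal Gram matrices based on the non-commutative Khintchine inequality, such as those of Kaushik et al. (2025), contain logarithmic factors. The equivalence requires a bound in terms of $b$ with no such loss.

**Lemma 4.** *For any centred iid residuals with finite second moments, $\|G^\circ\|=O_P(\Theta)$, where*
$$\Theta=b(G^\circ)+\frac{\lambda_{m+1}}{\lambda}+\max_i\Big(\frac{e_i^T\Psi e_i}{n\lambda^2}\Big)^{1/2}.$$
*Under Condition 2 it follows that, for every $H=G-tI$ with $t$ a function of the residuals,*
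$$\|H\|\le O_P(1)\,b(H)+o_P(1).\tag{7}$$

*Proof.* Divide the $e_i$ by $\sqrt{n\lambda}$ and rescale $\Psi$ accordingly. Then $M=G^\circ$ has off-diagonal entries $e_i^Te_l$, and
$$\Theta=b(M)+n\|\Psi\|+\sqrt n\max_i|\Psi^{1/2}e_i|.$$
Put $s=\|M\|$. We show that the event $\mathcal A=\{\Theta<\epsilon s\}$ has probability tending to zero with $\epsilon$, uniformly in $n$ and in the law of the residuals.

*Step 1: the leading eigenspace.* On $\mathcal A$, let $Q$ project onto the eigenvectors of $M$ whose eigenvalues have modulus above $\sqrt\epsilon\,s$. Let $M^+$ be the inverse of $M$ on this space and zero on its complement. Then $Q=MM^+$ and $M^+=QM^+$. By (4) and (5),
$$g(Q)\le g(BM^+)+g(SM^+)\le Cb(M)\|M^+\|\{g(Q)+1\}\le C\sqrt\epsilon\,\{g(Q)+1\}.$$
Hence $g(Q)\le C\sqrt\epsilon$ for small $\epsilon$.

*Step 2: a random split.* Assign the observations independently and uniformly to groups $I_1,I_2,I_3$, with coordinate projections $J_1,J_2,J_3$. Apply Lemma 3 to $J_j-I/3$ with $\delta=10^{-5}$, and use $\|M(I-Q)\|\le\sqrt\epsilon\,s$. On $\mathcal A$, outside an event whose probability vanishes with $\epsilon$,
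$$\|MJ_jM-M^2/3\|\le2\delta s^2,\qquad j=1,2,3.\tag{8}$$
Let $\tau=\|J_1MJ_1\|$. Since $\|J_1M^2J_1\|=\|MJ_1M\|$, two applications of (8) give
$$\tau^2\ge\tfrac13(\tfrac13-2\delta)s^2-2\delta s^2\ge s^2/16.$$
Let $a$ be a unit eigenvector of $J_1MJ_1$ with eigenvalue $\pm\tau$, and put $\psi=J_2Ma$. Then $|\psi|\le s$, and (8) yields
$$|M\psi|\ge a^TM\psi=|\psi|^2\ge\tau^2/3-2\delta s^2\ge s^2/50,$$
$$|J_3M\psi|^2\ge s^4/7500-2\delta s^4\ge10^{-4}s^4.$$
It therefore suffices to bound the probability that
$$\tau>0,\qquad|\psi|\le4\tau,\qquad\Theta\le4\epsilon\tau,\qquad|J_3M\psi|\ge\tau^2/100.\tag{9}$$

*Step 3: independence of the groups.* Condition on the groups and on the residuals in $I_1$. This fixes $\tau$ and $v=\sum_{i\in I_1}a_ie_i$. We may assume $\tau>0$ and $n\|\Psi\|\le4\epsilon\tau$. Define
$$f(e)=\frac{e^Tv}{4\tau}\,1\{|e^Tv|\le4\tau,\ \sqrt n\,|\Psi^{1/2}e|\le4\epsilon\tau\},\qquad U=\sum_{l\in I_2}f(e_l)e_l .$$
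On (9) we have $\psi_l=4\tau f(e_l)$ for $l\in I_2$, so that
$$\sum_{l\in I_2}f(e_l)^2\le1\qquad\text{and}\qquad\sum_{i\in I_3}(e_i^TU)^2\ge(\tau/400)^2.\tag{10}$$
Let $q=|I_2|\,Ef(e)^2$, where $e$ is a fresh residual. If $q>1/\epsilon$, then $|f|\le1$ and Chebyshev's inequality bound the probability of the first event in (10) by $q/(q-1)^2\le4\epsilon$. If $q\le1/\epsilon$, the inequality $|Ef(e)e|^2\le\|\Psi\|Ef(e)^2$ gives
$$E\sum_{i\in I_3}(e_i^TU)^2\le nE|\Psi^{1/2}U|^2\le q\,(n^2\|\Psi\|^2+16\epsilon^2\tau^2)\le32\epsilon\tau^2 .$$
The second event in (10) then has probability at most $C\epsilon$. This proves the first assertion.

*Step 4: proof of (7).* For constant $n$, use $\|H\|\le\sqrt n\|H\|_{2,\infty}$ and (3). For $n\to\infty$, (4) gives $\|H-G^\circ\|\le b(H)$ and $b(G^\circ)\le2b(H)$. Only the last term of $\Theta$, under (2), needs attention.

By (2) and the Paley–Zygmund inequality, $|e_i^Te_l|\ge c|\Psi^{1/2}e_i|$ with probability at least $c$, given $e_i$. Hoeffding's inequality and a union bound show that, with probability tending to one,
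$$\sum_{l\ne i}(e_i^Te_l)^2\ge cn\,e_i^T\Psi e_i\quad\text{for all }i.$$
The last term of $\Theta$ is then at most $C\|G^\circ\|_{2,\infty}\le Cb(H)$. ∎

Under the hypotheses of Theorem 1, $W$ is regular. If $n\to\infty$, this is because $W/n\to L$. If $n$ is constant, $Z$ is tight with bounded density, and $W$ is singular or has a repeated eigenvalue only on a closed null set.

The following expansion uses a Neumann series, as in Eldridge et al. (2018).

**Lemma 5.** *Let $H=G-tI$, with $t$ a function of the residuals, and suppose that $\eta:=\|H\|+b(H)=o_P(1)$. With suitable signs, $\|\hat Z-\zeta\|_F=o_P(\sqrt n)$ and*
$$\|\hat Z-\zeta-HZA_1\|_w=o_P(1)\{1+\mu(H)\},$$
*for an $m\times m$ matrix $A_1$ such that $A_1$ and $A_1^{-1}$ are $O_P(1)$.*

*Proof.* The first claim follows from regularity and the Davis–Kahan theorem. By Weyl's inequality, the $j$th eigenvalue of $K-tI$ is $k_j=\phi_j/n+o_P(1)$. With probability tending to one $k_j>\|H\|$, and the eigenvalue equation then gives
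$$\hat Z_{\cdot j}=\sum_{q\ge0}k_j^{-q}H^qZa_j,\qquad a_j=\frac{LZ^T\hat Z_{\cdot j}}{nk_j}.$$
By the first claim, $(a_1,\dots,a_m)=A_0+o_P(1)$. Let $A_1$ have columns $a_j/k_j$. It remains to bound the terms with $q\ge2$.

Put $D=H-H^\circ$ and $N_q=H^q-D^q$. Then $\|N_q\|\le2\eta^q$ and $N_{q+1}=HN_q+H^\circ D^q$. Lemma 1 and (4) give
$$\beta(N_{q+1})\le C\eta\{2\eta^q+\beta(N_q)\}+2\eta^q\beta(H^\circ).$$
By induction, $\beta(N_q)\le(C'\eta)^{q-1}\{\eta+\beta(H^\circ)\}$. Moreover, $\mu(H^q)\le\eta^q+\beta(N_q)$ and $\beta(H^\circ)\le C\mu(H)$. For each fixed $c>0$, the conditional Markov inequality now gives
$$\sum_{q\ge2}c^{-q}\|H^qZ\|_w=o_P(1)\{1+\mu(H)\}.$$
This suffices, since $1/k_j$ and $a_j$ are $O_P(1)$. ∎

For $x>\|G\|$, put $\Gamma(x)=(xI-G)^{-1}$ and $\chi(x)=\operatorname{tr}\Gamma(x)/n$. Let $k_*$ be the unique solution of $\chi(k_*)=1$. The rows of $Z$ are independent and isotropic with bounded fourth moments. Hence, conditionally on the residuals,
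$$E\|Z^T\Gamma(x)Z/n-\chi(x)I\|\le C\|\Gamma(x)\|_F/n.\tag{11}$$

**Lemma 6.** *If $n\to\infty$, then $\|K\|=k_*+O_P(n^{-1/2})$.*

*Proof.* Condition on the residuals. For $x>\|G\|$, we have $\|K\|>x$ if and only if $F(x)>1$, where
$$F(x)=\|L^{1/2}Z^T\Gamma(x)ZL^{1/2}\|/n.$$
Since $\|L\|=1$, (11) gives $E|F(x)-\chi(x)|\le C\|\Gamma(x)\|_F/n$. Note also that $\|\Gamma(x)\|_F\ge\sqrt n\,\chi(x)$. Let $s=T/\sqrt n$ with $T$ large.

At $x=k_*+s$,
$$1-\chi(x)=s\operatorname{tr}\{\Gamma(k_*)\Gamma(x)\}/n\ge s\|\Gamma(x)\|_F^2/n.$$
If $\chi(x)\ge1/2$, Markov's inequality gives $\Pr(\|K\|>x)\le C/(s\|\Gamma(x)\|_F)\le C/T$. Otherwise $\|\Gamma(x)\|_F^2\le n/s$ gives the bound $C(ns)^{-1/2}\to0$.

For the lower bound, if $k_*-2s\le\|G\|$, then $\|K\|\ge k_*-2s$. Otherwise take $x=k_*-s$, for which $\Gamma(k_*)\succeq\Gamma(x)/2$. Then $\chi(x)-1\ge s\|\Gamma(x)\|_F^2/(2n)$, and $\Pr(\|K\|\le x)\le C/T$. ∎

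We now prove the theorem. By (6) and Lemma 2, statement (b) is equivalent to

(b′) $\mu(G-tI)=o_P(1)$ for some function $t$ of the residuals.

To pass from (b) to (b′), take $t=\min_iG_{ii}$. The converse follows from the lower bounds in Lemma 2 and Markov's inequality.

If (b′) holds, Lemma 2 and (7) give $b(H)+\|H\|=o_P(1)$ for $H=G-tI$. Lemma 5 then yields (c). Clearly (c) implies (a).

Assume (a). It is enough to find a function $t$ of the residuals such that
$$\|H\|+b(H)=o_P(1),\qquad H=G-tI.\tag{12}$$
Indeed, (a) gives $\|\hat Z-ZA\|_F=o_P(\sqrt n)$, so Lemma 5 and regularity force $A=A_0+o_P(1)$. Then $\|\hat Z-\zeta\|_w=o_P(1)$, and Lemma 5 gives $\|HZ\|_w=o_P(1)\{1+\mu(H)\}$. Lemma 2 turns this into (b′).

*Proof of (12) when $n\to\infty$.* Let $y$ and $\hat y$ be the first columns of $Z$ and $\hat Z$. By (a), $\hat y=Za+h$ with $\|h\|_w=o_P(1)$. Consequently $|h|=o_P(\sqrt n)$ and $|a|\to1$. The eigenvalue equation is
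$$(\|K\|I-G)\hat y=Zu,\qquad u=LZ^T\hat y/n=La+o_P(1).$$
Put $k_0=k_*+n^{-1/2}$ and $\Gamma=\Gamma(k_0)$. These depend only on the residuals. They satisfy $\chi(k_0)\le1$ and $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma\le n^{3/2}$. Replacing $\|K\|$ by $k_0$ in the equation gives
$$\hat y=\Gamma Zu'+\Gamma h',\qquad u'=u+(k_0-\|K\|)a,\qquad h'=(k_0-\|K\|)h.\tag{13}$$
By Lemma 6, $u'-u=O_P(n^{-1/2})$ and $|h'|=o_P(1)$.

Multiply (13) by $LZ^T/n$. Using (11) and $\|\Gamma Z\|_F=O_P(\|\Gamma\|_F)$, we obtain
$$\{I-\chi(k_0)L\}u'=O_P(n^{-1/4}).$$
For $j\ge2$ we have $\sigma_j<1$, so $u_j'=O_P(n^{-1/4})$. It follows that $a-u'=o_P(1)$ and $|u_1'|\to1$.

With $M=\Gamma-I$, equation (13) becomes
$$u_1'My=Z(a-u')+h-\Gamma h'-\sum_{j\ge2}u_j'MZ_{\cdot j}.$$
In the norm $\|\cdot\|_w$, the first two terms on the right are $o_P(1)$. The third is at most $(1+\|M\|_{2,\infty})|h'|$. The last is $O_P(n^{-1/4}\sqrt{\log n})\|M\|_{2,\infty}$, by (3). Since $\|M\|_{2,\infty}\le C\mu_y(M)$, Lemma 2 applies and gives $b(M)\le C\mu_y(M)=o_P(1)$.

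Take $t=k_0-1$. Then $\Gamma=(I-H)^{-1}$, so $H=M-MH$. Lemma 1 and (7) give
$$b(H)\le b(M)+Cb(M)\{\|H\|+b(H)\}=o_P(1)\{1+b(H)\}.$$
Hence $b(H)=o_P(1)$, and (7) completes the proof of (12).

*Proof of (12) when $n$ is constant.* Let $\hat P$ and $P_Z$ project onto the column spaces of $\hat Z$ and $Z$. Both have rank $m$, and (a) gives $\hat P-P_Z=o_P(1)$. Since $\hat P$ commutes with $K$ and $P_Z$ commutes with $ZLZ^T$, we get $G\hat P-\hat PG=o_P(1)$.

Let $\mathcal B$ be the event that the eigenvalues of $G$ have range greater than a fixed $\delta>0$. On $\mathcal B$ there is a spectral gap of at least $\delta/n$. Let $Q$ be the spectral projection above such a gap. Writing the commutator in an eigenbasis of $G$ shows that
$$1_{\mathcal B}\|QP_Z(I-Q)\|=o_P(1).\tag{14}$$

On the other hand,
$$\sup_{Q\ne0,I}\Pr\{\|QP_Z(I-Q)\|\le\epsilon\}\to0\quad\text{as }\epsilon\to0,\tag{15}$$
uniformly in $p$, where the supremum is over fixed orthogonal projections. By tightness and the density bound, it suffices to check (15) for standard normal $Z$. The probability then depends only on the rank of $Q$. Since $0<m<n$, the rational function $Z\mapsto QP_Z(I-Q)$ is not identically zero, so it is almost surely non-zero. This proves (15).

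As $Q$ and $\mathcal B$ are independent of $Z$, (14) and (15) imply $\Pr(\mathcal B)\to0$. With $t$ the smallest eigenvalue of $G$, we get $\|H\|=o_P(1)$ and $b(H)\le\sqrt n\|H\|=o_P(1)$. ∎

### Proof of Theorem 2

Let $t=EG_{11}$, $H=G-tI$ and $D=H-H^\circ$. Then $E\|H^\circ\|_F^2\le\theta^2$ and $E\|D\|_F^2\le n^{-1/2}\theta^2$, so $\|H\|=O_P(\theta)$. The fourth moments give $\max_i|z_i|^2=O_P(\sqrt n)$, and hence $\|DZ\|_F=O_P(\theta)$.

Distinct population scores are uncorrelated, so $Ee_lz_l^T=0$. The cross terms in $E\|H^\circ Z\|_F^2$ therefore vanish, and
$$E\|H^\circ Z\|_F^2\le\lambda^{-2}E(|z_1|^2e_1^T\Psi e_1)=\lambda^{-2}\sum_{k>m}\lambda_k^2E(|z_1|^2z_{1k}^2)\le C\theta^2 .$$
Since $A_0=O_P(1)$, the vector
$$\{K-tI-(\phi_j/n)I\}\zeta_{\cdot j}=H\zeta_{\cdot j}$$
has length $O_P(\theta)$. By regularity and Weyl's inequality, all eigenvalues of $K-tI$ except the $j$th are bounded away from $\phi_j/n$ in probability. The component of $\zeta_{\cdot j}$ orthogonal to $\hat Z_{\cdot j}$ thus has length $O_P(\theta)$. Both vectors have length $\sqrt n$, and the claim follows after choosing signs. ∎

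## 5 Implications for the visualization of scores

Theorem 1 reduces the validity of a score plot to tail estimates for sums of independent variables. These give the exact order of signal required in specific models.

**Result 2.** *Assume Condition 1, Assumption 1 with $\sigma_1>\dots>\sigma_m$, and $\lambda_{m+1}=o(\lambda)$. In cases (ii)–(iv), let $\lambda_{m+1}=\dots=\lambda_p=1$. The score plot is faithful if and only if $\lambda/\lambda^*\to\infty$, with $\lambda^*$ as follows.*

| Case | Non-spiked scores | $\lambda^*$ |
|---|---|---|
| (i) | jointly normal, any spectrum | $(\operatorname{tr}\Psi^2\log n/n)^{1/2}$ |
| (ii) | iid copies of a fixed symmetric $\xi$ with $E\xi^4<\infty$ | $(p\log n/n)^{1/2}$ |
| (iii) | iid copies of a fixed symmetric $\xi$ with $\Pr(\lvert\xi\rvert>x)\asymp x^{-\nu}$, $2<\nu<4$ | $(np)^{2/\nu}/n$ |
| (iv) | standardized multivariate $t$ with $\nu>2$ degrees of freedom | $p\,n^{2/\nu-1}$ |

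We prove this in the Appendix.

**Example 1.** Let $n$ be constant and $\lambda=p^\alpha$ with $\alpha>0$. The plot is faithful exactly when $\alpha>1/2$ in case (ii), $\alpha>2/\nu$ in case (iii), and $\alpha>1$ in case (iv). Pervasiveness, $\alpha=1$, is more than is needed for independent coordinates. It is not enough for multivariate $t$ noise.

**Example 2.** Let $n\asymp p$. In case (ii), any $\lambda$ of larger order than $\sqrt{\log n}$ places every point correctly. Cases (iii) and (iv) need $\lambda$ of larger order than $n^{4/\nu-1}$ and $n^{2/\nu}$, respectively. The three models can have the same covariance matrix, so the population eigenvalues alone do not decide whether a score plot is faithful.

## 6 Conclusion

Under the conditions of Theorem 1, the scaled and rotated limit of Hellton and Thoresen holds for the whole plot whenever any linear relation does. This happens exactly when $\Delta_1$ and $\Delta_2$ vanish. Under their original hypotheses, Theorem 2 shows that even the sum of squared errors over all observations vanishes, for every sample size.

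The equivalence is proved for a fixed number of distinct spikes of comparable size, with concentrated scores that are independent of the residuals. When the spiked scores and residuals are dependent, we have only the sufficient condition of Theorem 2. A necessary condition in that case, and the extension to a growing number of spikes, remain open.

## Appendix

*Proof of Result 2.* Condition 2 holds by Result 1, so we check statement (b) of Theorem 1. Put $N=n\lambda$.

Let $I$ be a uniformly random subset of $\{1,\dots,n\}$, independent of the data, and let $M_I=J_IGJ_{I^c}$. Jensen's inequality gives $\beta(M_I)\le\beta(G^\circ)\le4E_I\beta(M_I)$. Thus $\beta(M_I)\ge\beta(G^\circ)/8$ with conditional probability at least $1/8$. By Lemma 2, $\Delta_2=o_P(1)$ if and only if, for each column $y$ of $Z$,
$$\max_{i\in I}|e_i^Ts|=o_P(N),\qquad s=\sum_{l\notin I}y_le_l .\tag{16}$$
Given $I$ and $s$, the variables in this maximum are iid. The event $\{|I|\ge n/4,\ |J_{I^c}y|^2\ge cn\}$ has probability bounded below. We use the non-spiked eigenvectors as coordinates.

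*Case (i).* Given $I$, the maximum in (16) is distributed as a product of three independent factors: $|J_{I^c}y|$, $|\Psi\gamma|$ for a standard normal vector $\gamma$, and the largest of $|I|$ absolute standard normal variables. It is $O_P(n\lambda^*)$, and exceeds $cn\lambda^*$ with probability bounded below. So (16) is equivalent to $\lambda/\lambda^*\to\infty$. In that case Bernstein's inequality gives
$$N\Delta_1=O_P\{(\operatorname{tr}\Psi^2\log n)^{1/2}+\lambda_{m+1}\log n\}=o_P(N).$$

*Sufficiency in cases (ii) and (iii).* Put $\nu=4$ in case (ii). In both cases, $\lambda/\lambda^*\to\infty$ implies
$$npN^{-\nu/2}\to0,\qquad np\log n=o(N^2).$$
With probability tending to one, no coordinate exceeds $\sqrt N$ in modulus. We may therefore replace $\xi$ by the symmetric variable $\bar\xi=\xi1\{|\xi|\le\sqrt N\}$, which satisfies $E|\bar\xi|^a\le CN^{(a-\nu)/2}$ for $a=4,8$.

For independent centred $X_k$, the Fuk–Nagaev inequality (Nagaev, 1979) states that
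$$\Pr\Big(\Big|\sum X_k\Big|>x\Big)\le Cx^{-4}\sum EX_k^4+2\exp\Big(-cx^2\Big/\sum EX_k^2\Big).$$
Fix $\epsilon>0$, and apply this with $X_k=\bar\xi_k^2-E\bar\xi^2$. A union bound gives
$$\Pr(\Delta_1>\epsilon)\le CnpN^{-\nu/2}+2n\exp(-cN^{\nu/2}/p)\to0.$$
Next, $E|s|^2\le np$ and $Es_k^4\le C(n^2+nN^{2-\nu/2})\le CN^2$. Given $I$ and $s$, apply the inequality with $X_k=s_k\bar\xi_k$. The maximum in (16) exceeds $\epsilon N$ with conditional probability at most
$$CnN^{-2-\nu/2}\sum_ks_k^4+2n\exp(-cN^2/|s|^2)=o_P(1).$$

*Necessity in case (ii).* Along subsequences with $p\log n\le n$ there is nothing to prove, since $\lambda\to\infty$. We may thus assume $\log n=o(p)$.

Given $I$ and $y$, the $s_k$ are iid. By the Paley–Zygmund inequality and the law of large numbers, with probability bounded below, $|I|\ge n/4$ and at least $cp$ coordinates satisfy $|s_k|\ge c\sqrt n$. Fix such $I$ and $s$. With probability at least $1/2$, the sum $e_i^Ts$ has at least $c'p$ terms of modulus at least $c'\sqrt n$.

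Given their moduli, the terms have independent random signs. The contraction principle for tails (Ledoux and Talagrand, 1991, Theorem 4.4) and the lower bound for binomial tails give
$$\Pr\{|e_i^Ts|>c''(np\log n)^{1/2}\mid I,s\}\ge c''/n .$$
Hence (16) forces $(np\log n)^{1/2}=o(N)$, as required.

*Necessity in case (iii).* The differences $|e_{2i}|^2-|e_{2i-1}|^2$ are independent. So $\Delta_1=o_P(1)$ implies
$$n\Pr\big(\big||e_2|^2-|e_1|^2\big|>N\big)\to0.$$
Each difference is a sum of $p-m$ independent symmetric terms distributed as $\xi^2-\xi'^2$, where $\xi'$ is an independent copy of $\xi$. Lévy's inequality for the largest term gives $np\Pr(|\xi^2-\xi'^2|>N)\to0$. This implies $npN^{-\nu/2}\to0$, that is, $\lambda/\lambda^*\to\infty$.

*Case (iv).* Here $e_i=\omega_i\gamma_i$, with $\gamma_i$ standard normal, $\omega_i$ independent of $\gamma_i$, and $\Pr(\omega_i>x)\asymp x^{-\nu}$. Thus $\Pr(|e_i|^2>px)\asymp x^{-\nu/2}$ for $x\ge1$, uniformly in $p$. This gives $\Delta_1=O_P(\lambda^*/\lambda)$.

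With probability bounded below, $|e_1|^2\le2p$ while another squared length exceeds $3pn^{2/\nu}$. On that event $\Delta_1\ge\lambda^*/\lambda$. Hence $\Delta_1=o_P(1)$ if and only if $\lambda/\lambda^*\to\infty$.

Given $I$ and $s\neq0$, the $e_i^Ts/|s|$ for $i\in I$ are standardized univariate $t$ variables. The maximum in (16) is therefore
$$O_P(n^{1/\nu}\sqrt{np})=O_P(n\sqrt{\lambda^*}).$$
This is $o_P(N)$ when $\lambda/\lambda^*\to\infty$, because $\lambda\to\infty$. ∎
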